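# A Sharp $N^{-5/6}$ Residual Rate for Anchored Modified Subgradient Extragradient Schemes with Constant Step Size on Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhu, Shan and Yin combined the projection–contraction step length with Mann-type and viscosity anchoring. We determine how fast their two algorithms can solve unconstrained monotone Lipschitz problems. Suppose that the step size is constant and admissible, and that either the total relaxation equals one or the step size is sufficiently small. For suitable anchoring weights of order $1/k$ and inertial displacements $O(k^{-4/3})$, the $N$th iterate has residual $O(N^{-5/6})$. The exponent is sharp. Without inertia and with a fixed anchor, for every step size, relaxation and nonincreasing sequence of weights, some problem in $\mathbb R^4$ keeps the first $N$ residuals above a constant multiple of $N^{-5/6}$.

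## 1. Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $S\subset H$ and a monotone, $L$-Lipschitz operator $f:H\to H$. The variational inequality asks for $u^\ddagger\in S$ such that
$$\langle f(u^\ddagger),x-u^\ddagger\rangle\ge0\quad\text{for all }x\in S.\tag{1}$$
For $S=H$ this is the equation $f(u)=0$, and we measure accuracy by the residual $\|f(u)\|$.

The extragradient method of Korpelevich [1] is
$$x_k=P_S(u_k-\gamma f(u_k)),\qquad u_{k+1}=P_S(u_k-\gamma f(x_k)).\tag{2}$$
Censor et al. [2] replaced $S$ in the second projection by a half-space $T_k$. Dong et al. [3] then inserted the step length of the projection and contraction methods [4–6]:
$$u_{k+1}=P_{T_k}(u_k-\tau\zeta_k\gamma f(x_k)),\qquad \zeta_k=\frac{\langle u_k-x_k,\kappa_k\rangle}{\|\kappa_k\|^2},\tag{3}$$
where $\kappa_k=u_k-x_k-\gamma(f(u_k)-f(x_k))$. Wu et al. [7] added inertia, a self-adaptive step size and an anchoring term to (3). They stated strong convergence theorems, without rates.

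For (2), the last residual is $O(N^{-1/2})$ [8, 9], and this order is tight [10]. Anchoring gives $O(1/N)$ for nonexpansive maps [11] and for specially designed extragradient schemes [12–14]. These analyses use prescribed step lengths. For methods with the step length $\zeta_k$, there is an ergodic $O(1/N)$ bound on the gap function [15], and related Polyak-type steps are studied in [16]. Under monotonicity and Lipschitz continuity alone, the best residual bound that we know in the literature for such methods has order $N^{-1/2}$.

We ask how far the theorems of [7] can be strengthened quantitatively when $S=H$. Theorem 1 gives the last-iterate rate $O(N^{-5/6})$ under the parameter conditions (P1)–(P4) below. Theorem 2 shows that, without inertia and with a fixed anchor, no step size, relaxation or nonincreasing sequence of weights does better, even for the best iterate. In this setting the optimal number of iterations for residual $\epsilon$ is therefore $\Theta(\epsilon^{-6/5})$.

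Informally, the exponent arises as follows. At residual $r$ and anchoring weight $\theta$, the average of $|\zeta_k-1|$ is at most of order $\theta^2/r^2$. Fluctuations of this size let the anchor sustain a rotation of amplitude $\theta^2/r^2$ at frequency $N^{-1/2}$. The balance $r=N^{-1/2}\theta^2/r^2$, with $\theta=1/N$, gives $r=N^{-5/6}$.

Section 2 collects two known tools. Section 3 states the algorithms and proves both bounds.

## 2. Preliminaries

Iteration indices are written as subscripts, and $t_+=\max\{t,0\}$.

**Definition 1.** An operator $A$ is *$\mu$-strongly monotone* if $\langle A(u)-A(v),u-v\rangle\ge\mu\|u-v\|^2$ for all $u,v$. It is *monotone* if this holds with $\mu=0$.

The first lemma combines the transportation formula of [17] with an estimate of the kind used in [18].

**Lemma 1.** *Let $F$ be monotone and $\ell$-Lipschitz on $H$, with $\ell>0$. For $s\in[0,1]$ and $x=(1-s)u+sv$,*
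$$\|F(x)-(1-s)F(u)-sF(v)\|^2\le\ell\,\langle F(u)-F(v),u-v\rangle .$$

*Proof.* Put $\bar F=(1-s)F(u)+sF(v)$ and $d=F(x)-\bar F$. Averaging the monotonicity inequalities for $(z,u)$ and $(z,v)$ gives
$$\langle F(z)-\bar F,z-x\rangle+s(1-s)\langle F(u)-F(v),u-v\rangle\ge0 .$$
At $z=x-d/(2\ell)$, the first term is at most $-\|d\|^2/(4\ell)$. □

The second lemma lists standard properties of resolvents; compare [19, 20].

**Lemma 2.** *Let $A:H\to H$ be continuous and $\mu$-strongly monotone, and let $s>0$. Put $\bar y=(I+sA)^{-1}y$ and $Y(y)=A(\bar y)$.*

(a) *$\|Y(y)\|\le\|A(y)\|/(1+s\mu)$.*

(b) *For $0<\eta<2s$, the map $I-\eta Y$ is Lipschitz with constant $(1-\frac{ab}{a+b})^{1/2}$, where $a=2\eta\mu$ and $b=\eta(2s-\eta)/s^2$.*

(c) *If $Y'$ is built with the same $s$ from a continuous monotone $A'$, then $\|Y'(y)-Y(y)\|\le\|A'(\bar y)-A(\bar y)\|$.*

*Proof.* Part (a) follows from strong monotonicity at $y$ and $\bar y=y-sY(y)$. For (b), differences between two points satisfy
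$$\|\Delta y-\eta\Delta Y\|^2\le\|\Delta y\|^2-a\|\Delta\bar y\|^2-b\|s\Delta Y\|^2 ,$$
and $\|\Delta y\|\le\|\Delta\bar y\|+\|s\Delta Y\|$. Part (c) holds because $(I+sA')^{-1}$ is nonexpansive and maps $y+s(A'(\bar y)-A(\bar y))$ to $\bar y$. □

## 3. Main Results

We work under three conditions:

(C1) $S=H$, and $f$ has a zero $u^\ddagger$;

(C2) $f$ is monotone;

(C3) $f$ is $L$-Lipschitz continuous.

Fix $\sigma,\rho,\lambda\in(0,1)$, $\tau\in(0,2)$, $\gamma>0$ and sequences $\{\theta_k\},\{\varepsilon_k\}\subset(0,1)$. Under (C1), the algorithms of [7], with a constant Mann parameter $\lambda$, take the following form.

**Algorithm 1.** Choose $u_0,u_1\in H$ and set $\gamma_1=\gamma$.

*Step 1.* Choose $\rho_k\in[0,\rho]$ with $\rho_k\|u_k-u_{k-1}\|\le\varepsilon_k$. Put $v_k=u_k+\rho_k(u_k-u_{k-1})$.

*Step 2.* Put $x_k=v_k-\gamma_kf(v_k)$ and
$$\gamma_{k+1}=\min\Big\{\gamma_k,\frac{\sigma\|u_k-x_k\|}{\|f(u_k)-f(x_k)\|}\Big\},$$
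where a fraction with zero denominator is read as $+\infty$.

*Step 3.* Put $\zeta_k=\langle f(v_k),f(x_k)\rangle/\|f(x_k)\|^2$ and $t_k=v_k-\tau\zeta_k\gamma_kf(x_k)$.

*Step 4.* Put $u_{k+1}=(1-\theta_k-\lambda)v_k+\lambda t_k$.

**Algorithm 2.** Let $g$ be $(1-\nu)$-Lipschitz, with $\nu\in(0,1]$. Replace Step 4 by $u_{k+1}=\theta_kg(v_k)+(1-\theta_k)t_k$.

The original algorithms stop if $f(v_k)=0$. For the analysis, we then set $\zeta_k=1$ and continue.

For Algorithm 1, put $h=\lambda\tau$, $G=I$ and $\nu=1$. For Algorithm 2, put $h=\tau$ and $G=I-g$. We call $h\in(0,2)$ the *total relaxation*. The operator $G$ is $\nu$-strongly monotone and $2$-Lipschitz.

Until the end of the proof of Theorem 1, we assume:

(P1) $\ell:=\gamma L\le\sigma$, so that $\gamma_k\equiv\gamma$;

(P2) either $h=1$ or $\ell\le\ell_0(h)$, where $\ell_0(h)>0$ is fixed in the proof of Lemma 5;

(P3) $\theta_k=\alpha/(k+\beta)$, with $\beta\ge\alpha$ and $\alpha\nu>5/6$;

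(P4) $\varepsilon_k\le Ek^{-4/3}$.

By scaling, we normalize
$$D:=\|u_1-u^\ddagger\|+\|G(u^\ddagger)\|+E=1.$$
The constants $c,C>0$ depend only on $\alpha,\beta,\nu,\lambda,\tau,\ell$. Write
$$F=\gamma f,\quad w_k=F(v_k),\quad \kappa_k=F(x_k),\quad e_k=w_k-\kappa_k,\quad r_k=\|w_k\| .$$
We have $\|e_k\|\le\ell r_k$, and $\zeta_k\kappa_k$ is the projection of $w_k$ onto $\mathbb R\kappa_k$. Hence
$$\zeta_k\ge\frac{1-\ell}{(1+\ell)^2},\quad |\zeta_k-1|\le\frac{\ell}{1-\ell},\quad \|w_k-\zeta_k\kappa_k\|\le\|e_k\|,\quad\|\zeta_k\kappa_k\|\le r_k.\tag{4}$$

**Lemma 3.** *We have $\|v_k-u^\ddagger\|\le C$, $r_k\le C$ and*
$$v_{k+1}=v_k-h\zeta_k\kappa_k-b_k,\tag{5}$$
*where $\|b_k\|\le C/k$ and $\|b_k-\theta_kG(v_k)\|\le C(r_k/k+k^{-4/3})$.*

*Proof.* Monotonicity gives $\langle\kappa_k,v_k-u^\ddagger\rangle\ge\langle\kappa_k,v_k-x_k\rangle=\zeta_k\|\kappa_k\|^2$. Thus $\|t_k-u^\ddagger\|\le\|v_k-u^\ddagger\|$, and
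$$\|u_{k+1}-u^\ddagger\|\le(1-\nu\theta_k)\|v_k-u^\ddagger\|+\theta_k .$$
For Algorithm 1 this requires $\theta_k+\lambda\le1$. At the boundedly many other indices we use the bound $3\|v_k-u^\ddagger\|+1$. Since $\|v_k-u_k\|\le k^{-4/3}$ is summable, boundedness follows. The remaining assertions are read off from Steps 1 and 4. □

Put $n=\lceil2/h\rceil$, $d_k=w_{k+1}-w_k$ and $m_k=\langle d_k,v_{k+1}-v_k\rangle\ge0$. Define
$$q_k=m_k+\|d_k\|^2+\|e_k\|^2,\qquad Q_k=\sum_{j=k}^{k+n-1}(q_j+\|b_j\|^2).$$

**Lemma 4.** *With a constant $C_h$ depending only on $h$,*
$$|\zeta_k-1|\,\|\kappa_k\|^2\le C_hQ_k,\qquad\|d_k+he_k\|^2\le C_h\ell\,Q_k.\tag{6}$$

*Proof.* Put $\eta=\sqrt{Q_k}$. Implied constants in this proof depend only on $h$. By (4) and (5), for $0\le j\le n$,
$$w_{k+j}=\kappa_k+O(\eta),\quad v_{k+j}=v_k-jh\kappa_k+O(\eta),\quad x_k=v_k-\kappa_k+O(\eta).$$
So $m_{k+j}=-h\langle d_{k+j},\kappa_k\rangle+O(\eta^2)$ for $j<n$. Summing over $j$ gives
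$$\langle w_k-w_{k+n},\kappa_k\rangle=O(\eta^2).\tag{7}$$
Monotonicity at $(v_k,x_k)$ and at $(x_k,v_{k+n})$ gives, respectively,
$$\langle e_k,\kappa_k\rangle\ge-\eta^2,\qquad(nh-1)\langle\kappa_k-w_{k+n},\kappa_k\rangle\ge-C_h\eta^2 .$$
These two inner products add up to the left side of (7), and $nh-1\ge1$. Therefore $(\zeta_k-1)\|\kappa_k\|^2=\langle e_k,\kappa_k\rangle=O(\eta^2)$.

By (7), we also have $\langle w_k-w_{k+n},v_k-v_{k+n}\rangle=O(\eta^2)$. The points $x_k$ and $v_{k+1}$ lie within $O(\eta)$ of the points of the segment $[v_k,v_{k+n}]$ with parameters $1/(nh)$ and $1/n$. Lemma 1 yields
$$-e_k=\frac{w_{k+n}-w_k}{nh}+O(\sqrt\ell\,\eta),\qquad d_k=\frac{w_{k+n}-w_k}{n}+O(\sqrt\ell\,\eta).$$
This proves the second inequality. □

For $h=1$, the next lemma adapts the monotonicity of the extragradient residual proved in [8].

**Lemma 5.** *For $1\le i\le j$,*
$$r_j^2+\sum_{k=i}^{j-1}Q_k\le C\Big(r_i^2+\sum_{k=i}^jk^{-2}\Big).\tag{8}$$

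*Proof.* By (5),
$$r_{k+1}^2-r_k^2=\|d_k\|^2+2\langle d_k,e_k\rangle-\frac{2}{h\zeta_k}\big(m_k+\langle d_k,b_k\rangle\big).\tag{9}$$
Since $\|v_{k+1}-v_k\|\le2r_k+\|b_k\|$, we also have
$$Q_j\le C_hr_j^2+Cj^{-2},\qquad\sum_{k=i}^{j-1}Q_k\le n\sum_{k=i}^{j-1}(q_k+\|b_k\|^2)+nQ_j.\tag{10}$$

*Case 1: $h=1$.* By (4) and (5),
$$\|d_k+e_k\|\le\ell\|v_{k+1}-x_k\|\le\ell(\|e_k\|+\|b_k\|).$$
Since $\ell<1$, it follows that
$$\|d_k\|^2+2\langle d_k,e_k\rangle=\|d_k+e_k\|^2-\|e_k\|^2\le-c(\|d_k\|^2+\|e_k\|^2)+C\|b_k\|^2 .$$
Young's inequality in (9) gives $r_{k+1}^2\le r_k^2-cq_k+C\|b_k\|^2$. Sum over $k$ and use (10).

*Case 2: $h\ne1$.* Require $\ell_0\le1/2$. The form $\|d\|^2+2\langle d,e\rangle$ equals $-h(2-h)\|e\|^2$ when $d=-he$. It is therefore at most $-c_h(\|d\|^2+\|e\|^2)+C_h\|d+he\|^2$. By (4), (6) and (9),
$$r_{k+1}^2\le r_k^2-c_hq_k+C_h\ell Q_k+C_h\|b_k\|^2 .$$
Sum over $k$ and use (10). If $\ell_0(h)$ is small, the terms $C_h\ell\sum q_k$ and $C_h\ell r_j^2$ are absorbed, and (8) follows. We also take $\ell_0(h)$ so small that (4) implies $h\zeta_k\le1+h/2$. □

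**Theorem 1.** *Under (C1)–(C3) and (P1)–(P4), Algorithms 1 and 2 satisfy*
$$\|f(u_N)\|\le C\,L\,\big(\|u_1-u^\ddagger\|+\|G(u^\ddagger)\|+E\big)\,N^{-5/6}\qquad(N\ge1),$$
*where $C$ depends only on $\alpha,\beta,\nu,\lambda,\tau$ and $\gamma L$.*

*Proof.* We compare the iterates with exact proximal orbits in which $\zeta_k$ multiplies the anchoring term as well.

Put $A_k=F+(\theta_k/h)G$. Let $s_k=\zeta_k$ if $h=1$, and $s_k=1$ otherwise. In both cases $2s_k-h\zeta_k\ge c$. Let $Y_k$ be the map of Lemma 2 for $(A_k,s_k)$. The *orbit launched at $i$* is
$$y_i=v_i,\qquad p_k=Y_k(y_k),\qquad y_{k+1}=y_k-h\zeta_kp_k\quad(k\ge i).$$
The proof has four claims.

**Claim 1.** *We have $\|p_i\|\le r_i+C/i$. For $i\le j\le k$,*
$$\|p_k\|\le\min\Big\{1,\;C\exp\Big(-\nu\sum_{l=j}^{k-1}\zeta_l\theta_l\Big)\Big\}\|p_j\|+\frac Cj.\tag{11}$$

The first assertion follows from Lemma 2(a). By Lemma 2(b), the map $I-h\zeta_kY_k$ has a Lipschitz constant
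$$L_k\le\min\{1-c\theta_k,\ \exp(-\nu\zeta_k\theta_k+C\theta_k^2)\}.$$
This map moves $u^\ddagger$ by at most $C\theta_k$. Hence $y_k$ and $\bar y_k=y_k-s_kp_k$ stay within distance $C$ of $u^\ddagger$.

If $h\ne1$, the Lipschitz bound at $y_k,y_{k+1}$ gives $\|Y_k(y_{k+1})\|\le L_k\|p_k\|$. Lemma 2(c) then gives $\|p_{k+1}\|\le L_k\|p_k\|+Ck^{-2}$.

If $h=1$, then $p_k=A_k(y_{k+1})$, and Lemma 2(a) gives
$$\|p_{k+1}\|\le\frac{\|p_k\|+Ck^{-2}}{1+\nu\zeta_{k+1}\theta_{k+1}}.$$
Iterating either inequality proves (11).

**Claim 2.** *Put $W_k=A_k(x_k)$. For $N>i$, the orbit launched at $i$ satisfies $\big(\sum_{k=i}^{N-1}\|W_k-p_k\|^2\big)^{1/2}\le C\mathcal E(i)$, where*
$$\mathcal E(i)=\Big(\sum_{k=i}^{N-1}(\|e_k\|^2+k^{-2})\Big)^{1/2}+\sum_{k=i}^{N-1}\Big(\frac{|\zeta_k-1|+r_k}{k}+k^{-4/3}\Big).$$

Put $\Delta_k=v_k-y_k$ and $U_k=W_k-p_k$. By Lemma 3,
$$\Delta_{k+1}=\Delta_k-h\zeta_kU_k+\delta_k,\qquad\delta_k=\zeta_k\theta_kG(x_k)-b_k,$$
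and $\sum_{k=i}^{N-1}\|\delta_k\|\le C\mathcal E(i)$. Moreover,
$$x_k-\bar y_k=\Delta_k-s_kU_k-(w_k-s_kW_k),$$
and $\eta_k:=\|w_k-s_kW_k\|\le\|e_k\|+C/k$ by (4). Monotonicity of $A_k$ gives $\langle U_k,\Delta_k\rangle\ge s_k\|U_k\|^2-\eta_k\|U_k\|$. Hence
$$\|\Delta_k-h\zeta_kU_k\|^2\le\|\Delta_k\|^2-c\|U_k\|^2+C\eta_k^2 .$$
With these same constants, the quantity
$$\Big(\|\Delta_k\|^2+c\sum_{i\le l<k}\|U_l\|^2+C\sum_{k\le l<N}\eta_l^2\Big)^{1/2}$$
increases by at most $\|\delta_k\|$ from $k$ to $k+1$. Since $\Delta_i=0$, the claim follows.

It suffices to bound $N^{5/6}r_N$ at large indices $N$ where it equals $\max_{k\le N}k^{5/6}r_k$ and is at least $1$. Fix such an $N$ and put $r=r_N$. Let $K\ge4$ be a constant, to be chosen later. Constants $C_K$ may depend on $K$, and $N$ is large in terms of $K$.

Let $i_0$ be the last index in $[N/K,N]$ with $r_{i_0}\le r/K$. If there is none, let $i_0=\lceil N/K\rceil$.

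**Claim 3.** *If $i_0\le i<N$ and $l=N-i$, then*
$$\sum_{k=i}^{N-1}|\zeta_k-1|\le C_K(1+lN^{-1/3}),\qquad\frac{\mathcal E(i)}{\sqrt l}\le C_K\Big(\frac r{\sqrt l}+\frac1N+\frac{\sqrt l}{N^{4/3}}\Big).\tag{12}$$

On $[i_0,N]$ we have $r_k\le K^{5/6}r$. So Lemma 5 gives $\sum_{k=i}^{N-1}Q_k\le C_K(r^2+lN^{-2})$. For $i_0<k\le N$ we have $\|\kappa_k\|\ge(1-\ell)r/K$. The first inequality now follows from (6) and $r\ge N^{-5/6}$. Substituting these bounds into $\mathcal E(i)$ gives the second.

**Claim 4.** *We have*
$$r\le C\big(K^{-1}+K^{5/6-\alpha\nu}\big)r+C_K\big(rN^{-1/6}+N^{-5/6}\big).\tag{13}$$

Lemma 5 gives
$$r\le C(r_k+N^{-5/6})\qquad\text{for }N-N^{1/3}\le k\le N.\tag{14}$$
If $N-i_0\le N^{1/3}$, then $r_{i_0}\le r/K$, and (14) proves the claim.

Otherwise, put $l_0=N-i_0$, $l_{j+1}=\lfloor l_j/2\rfloor$ and $i_j=N-l_j$. Let $J$ be the first index with $l_J\le N^{1/3}$. Write $p^{(j)}$ for the sequence $p$ of the orbit launched at $i_j$, and put $\varrho_j=\|p^{(j)}_{i_{j+1}}\|$.

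We first bound $\varrho_0$. If $r_{i_0}\le r/K$, Claim 1 gives $\varrho_0\le r/K+C_K/N$. If not, then $i_0=\lceil N/K\rceil$ and $i_1\ge N/2$. In this case (12) gives
$$\sum_{k=i_0}^{i_1-1}\zeta_k\theta_k\ge\alpha\log(K/4)-1,$$
and Claim 1 gives $\varrho_0\le CK^{5/6-\alpha\nu}r+C_K/N$.

Now let $j<J$, and apply Claim 2 to the orbits launched at $i_j$ and $i_{j+1}$. For some $k\in[i_{j+1},i_{j+2})$,
$$\|p_k^{(j+1)}-p_k^{(j)}\|\le C\mathcal E(i_j)/\sqrt{l_j}.$$
Use (11), with the factor $1$, for $p^{(j)}$ before this index and for $p^{(j+1)}$ after it. This gives
$$\varrho_{j+1}\le\varrho_j+C\mathcal E(i_j)/\sqrt{l_j}+C_K/N .$$
In the same way, some $k\in[i_{J+1},N)$ satisfies
$$(1-\ell)r_k\le\|W_k\|+C_K/N\le\varrho_J+C\mathcal E(i_J)/\sqrt{l_J}+C_K/N .$$
The lengths $l_0,\dots,l_J$ decrease geometrically and lie in $[N^{1/3}/3,N]$. By (12), the error terms add up to at most
$$C_K\big(rN^{-1/6}+N^{-1}\log N+N^{-5/6}\big).$$
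Together with (14), this proves (13).

Since $\alpha\nu>5/6$, we can fix $K$ so that the first term on the right of (13) is at most $r/2$. For large $N$ we get $r\le CN^{-5/6}$. Bounded $N$ are covered by Lemma 3. Finally, $\|F(u_N)\|\le r_N+N^{-4/3}$. □

We now show that the exponent $5/6$ cannot be increased. The weights below may depend on $N$, and they need not tend to zero.

**Theorem 2.** *Fix $L,\gamma>0$, $\sigma,\lambda\in(0,1)$ and $\tau\in(0,2)$. Run Algorithm 1, or Algorithm 2 with $g\equiv0$, from $u_0=u_1=0$ with $\rho_k\equiv0$. There is $c_0>0$, depending only on $\gamma L,\sigma,\lambda,\tau$, with the following property.*

*For every nonincreasing $\{\theta_k\}\subset(0,1)$, every $N\ge1$ and every $D>0$, there is a monotone $L$-Lipschitz operator $f$ on $\mathbb R^4$, whose unique zero has norm $D$, such that $\gamma_k\equiv\gamma$ and*
$$\min_{1\le k\le N}\min\{\|f(u_k)\|,\|f(x_k)\|\}\ge c_0LD\,N^{-5/6}.$$

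*Proof.* We discard the auxiliary notation of the previous proof, except for $h$ and $F=\gamma f$. By scaling, it is enough to construct an example with $1\le D\le2$. We may also assume that $N$ is large, since an example for one horizon serves all smaller ones.

Translate the zero of $F$ to the origin, and let $b$ be the position of the anchor. While $\gamma_k=\gamma$, the iteration is
$$u_1=b,\qquad x_k=u_k-F(u_k),\qquad u_{k+1}=u_k-h_k\zeta_kF(x_k)+\theta_k(b-u_k).$$
Here $h_k=h$ for Algorithm 1 and $h_k=(1-\theta_k)h$ for Algorithm 2. In both cases $\mu_k:=\theta_k/h_k$ is nonincreasing and $h_k\le2$. Also $h_k\ge h/2$ whenever $\theta_k\le1/2$.

*Constants.* Put $\chi_2=\frac14\min\{\gamma L,\sigma,\frac14\}$. From now on, $c$, $C$ and implied constants depend only on $h$ and $\chi_2$. We choose, in this order,
$$\chi_1\text{ small},\quad K\text{ large},\quad\chi_0\text{ small},\quad\Omega\text{ large},\quad\Lambda\text{ large}.$$
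Each depends only on $h,\chi_2$ and its predecessors, and $\chi_0\le\chi_1\le\chi_2$. Then $N$ is taken large in terms of all of them. Put $\delta=1/(\Lambda\sqrt N)$ and $J=\chi_0^{-3}$.

Depending on the weights, Claim 5 will select one of two settings:
$$\begin{array}{llll}\text{(I)}&\omega=\delta/40,&\bar\mu=K^{-4}\omega,&b=(1,0,1);\\ \text{(II)}&\omega=\Omega\delta,&\bar\mu=13\delta,&b=(1,1,1).\end{array}$$
In both, $\delta\le40\omega$, $N^{-1}\le\bar\mu\le K^{-4}\omega$, and $N\omega^2$ is as small as we wish. The number $B=K\bar\mu/\omega\le K^{-3}$ does not depend on $N$.

*The operator.* Write points as $(z,s,y)\in\mathbb C\times\mathbb R\times\mathbb R$. Let $P$ be the projection onto the disc $|z|\le4B$, and let $a=N^{-1}-\mathrm i\omega$. Define
$$F(z,s,y)=\big(az+\omega(z-Pz),\ \delta s,\ \psi(z,s,y)\big),$$
$$\psi(z,s,y)=\chi_0y+\chi_1\big(\min\{y,\Gamma_1(s)\}\big)_++\chi_2\big(\min\{y,\Gamma_2(z,s)\}\big)_+ .$$
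The first *gate* is $\Gamma_1(s)=J\delta(\frac34-s)$. The second gate $\Gamma_2$ is chosen in Claim 5. We call a gate *admissible* if it is $\chi_0N^{-1/2}$-Lipschitz. Thus $\Gamma_1$ is admissible, and Claims 1–4 hold for any admissible $\Gamma_2$.

The coordinate $z$ rotates slowly, and the coordinate $y$ modulates $\zeta_k$. The coordinate $s$ serves as a clock that starts the oscillation.

**Claim 1.** *The operator $F$ is strongly monotone and $4\chi_2$-Lipschitz, and $F(0)=0$. Moreover,*
$$\gamma_k=\gamma,\quad\tfrac23\le\zeta_k\le\tfrac43,\quad|z_k|\le2,\quad0\le s_k\le1,\quad\theta_k/2\le y_k\le1.$$
*If $\theta_k\le1/2$, then*
$$|z_{k+1}|\le(1-\theta_k)|z_k|-c\omega(|z_k|-4B)_++\theta_k.\tag{15}$$

Let two points differ by $X$ in the norm of $(z,s)$ and by $Y$ in $|y|$. Their monotonicity pairing is at least $N^{-1}X^2+\chi_0Y^2-\chi_0N^{-1/2}XY$, which is a positive definite form. The Lipschitz constant is at most $3\chi_2+CN^{-1/2}\le4\chi_2$. This gives the assertions on $\gamma_k$ and $\zeta_k$.

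The bounds on $s_k$ are immediate. If $y_k\in[0,1]$, the last component of $F(x_k)$ lies in $[0,3\chi_2y_k]$. Hence
$$1\ge y_{k+1}\ge y_k/2+\theta_k(1-y_k)\ge\theta_{k+1}/2.$$

The first component of $F(x_k)$ has modulus $O(\omega|z_k|)$. Its real inner product with $z_k$ is
$$N^{-1}|z_k|^2+\omega|z_k|(|z_k|-4B)_++O(\omega^2|z_k|^2).$$
Expanding $|z_{k+1}-\theta_k|^2$ and using that $N\omega^2$ is small gives (15). If $\theta_k>1/2$, then $|z_{k+1}|\le2-\theta_k+C\omega\le2$. This proves the claim.

Let $R_k$ be the norm of the $(z,s)$-part of $F(u_k)$. In one step, $(z_k,s_k)$ moves by at most $C(R_k+\theta_k)$. Hence
$$\max\{\omega|z_k|,\delta s_k\}\le R_k\le3\omega|z_k|+\delta s_k\le C\omega,\qquad|R_{k+1}-R_k|\le C\omega(R_k+\theta_k).\tag{16}$$
Let $(\hat z_k,\hat s_k)$ be the $(z,s)$-part of $x_k$, so that $\hat s_k=(1-\delta)s_k$. A gate is *closed* at step $k$ if its value at $(\hat z_k,\hat s_k)$ is at most $0$. It is *open* if that value is at least $y_k$. Put $\psi_k=\psi(\hat z_k,\hat s_k,\cdot)$ and
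$$p_k=\psi_k(y_k),\qquad q_k=\psi_k(y_k-p_k),\qquad\pi_k=\frac{(p_k-q_k)q_k}{R_k^2+q_k^2}.$$

**Claim 2.** *We have $\zeta_k=1+\pi_k+O(N^{-1/2})$, and the following hold.*

(a) *$0\le\pi_k\le\chi\min\{2,p_k^2/R_k^2\}$. Here one may take $\chi=1$ always, $\chi=2\chi_1$ if gate 2 is closed, and $\chi=\chi_0$ if both gates are closed.*

(b) *If gate $m\in\{1,2\}$ is open, then $\pi_k\ge\chi_m^3\theta_k^2/\big(16(R_k^2+\theta_k^2)\big)$.*

(c) *If $\theta_j\le1/2$ and $k\ge j+N^{1/4}$, then*
$$\chi_0y_k\le p_k\le C\Big(\theta_j+N^{-1/2}\max_{j\le l\le k}R_l\Big)+N^{-2}.$$

The slopes of $\psi_k$ lie in $[\chi_0,3\chi_2]$, so $p_k/2\le q_k\le p_k$. Up to errors $O(N^{-1/2}R_k)$, the vectors $F(u_k)$ and $F(x_k)$ have the same $(z,s)$-part and have last components $p_k$ and $q_k$. This gives the formula for $\zeta_k$.

Part (a) follows from $p_k-q_k\le\chi p_k$. In (b), the slope of $\psi_k$ on $[0,y_k]$ is at least $\chi_m$. So $p_k-q_k\ge\chi_mq_k$ and $q_k\ge\chi_m\theta_k/4$, which gives the bound.

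For (c), note that for $l\ge j$,
$$|\psi_{l+1}-\psi_l|\le C\chi_0N^{-1/2}(R_l+\theta_l),\qquad y_{l+1}-y_l\le\theta_l+CN^{-1/2}R_l-cp_l.$$
Therefore, for some $\chi'_l\in[\chi_0,1]$,
$$p_{l+1}\le(1-c\chi'_l)p_l+C\chi'_l(\theta_l+N^{-1/2}R_l).$$
Iterating this inequality proves (c).

Next, put $A=a(1-a)=-\mathrm i\omega+O(1/N)$ and $M_k=1-\theta_k-h_k\zeta_kA$. If $|z_k|\le3B$, the coordinate $z$ follows the recursion
$$Z_{k+1}=M_kZ_k+\theta_k.\tag{17}$$
When $\mu_k\le\bar\mu$, we have
$$1-\theta_k-C/N\le|M_k|\le1,\qquad c\omega\le\arg M_k\le C\omega.$$
Fix an integer $n\in[1/\omega,C/\omega]$ such that any $n$ of these arguments add up to at least two full turns.

For a solution $Z$ of (17), put $\eta_k=Z_k-\mathrm i\mu_k/\omega$. For the actual iterate, put $\xi_k=z_k-\mathrm i\mu_k/\omega$. If $\mu_j\le\bar\mu$, $|\eta_j|\le1$ and $j\le k\le j+n$, then (17) gives
$$\eta_k=\eta_j\prod_{l=j}^{k-1}M_l+O\Big(\frac{\mu_j}\omega\Big),\qquad\big||\eta_k|-|\eta_j|\big|\le C\frac{\mu_j}{\omega}+C\frac nN|\eta_j|.\tag{18}$$

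**Claim 3.** *Let $j>n$ and $\mu_{j-n}\le\bar\mu$. Suppose that, for $j\le k<j+n$, the recursion (17) holds and*

(i) *$\chi_1^{-1}\max\{\mu_j/\omega,N^{-2/5}\}\le|\eta_k|\le1$;*

(ii) *$R_k\ge\max\{\mu_j/30,N^{-1}\}$;*

(iii) *$|\Gamma_2(\hat z_k,\hat s_k)/(J\omega)+\operatorname{Re}\eta_k|\le\chi_1|\eta_k|$.*

*Then*
$$|\eta_{j+n}|\ge\Big(1-\frac{Cn}N\Big)|\eta_j|+\frac{\mu_j}\omega\Big(c\frac{\mu_j^2}{R_j^2}-C|\eta_j|\Big)-\frac C\omega(\mu_{j-n}-\mu_{j+n}).\tag{19}$$

If $\mu_{j-n}>2\mu_{j+n}$, then $\mu_j\le2(\mu_{j-n}-\mu_{j+n})$, and (19) follows from (18) and (ii).

Otherwise, $\mu_l$ and $\theta_l$ are comparable to $\mu:=\mu_j$ on $[j-n,j+n]$. By (16) and (ii), $R_l\le CR_j$ on this interval, and $R_k\ge cR_j$ for $j\le k<j+n$. For such $k$, Claim 2(c) and (i) give
$$p_k\le C(\mu+N^{-1/2}R_j),\qquad y_k\le C\chi_0^{-1}\omega|\eta_k|\le J\omega|\eta_k|/4 .$$

Let $\phi_k=\arg\eta_k$. By (iii), gate 2 is closed when $\cos\phi_k\ge\chi_1$. Claim 2(a) therefore gives, at every step of the block,
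$$\pi_k\cos\phi_k\le C\chi_1\mu^2/R_j^2+C/N.$$
When $\cos\phi_k\le-1/2$, gate 2 is open, and Claim 2(b) gives $\pi_k\cos\phi_k\le-c\mu^2/R_j^2$. By (18) and (i), $\phi_k=\phi_j+\sum_{l=j}^{k-1}\arg M_l+O(\chi_1)$. So the second estimate applies to at least $cn$ steps. Since $\chi_1$ is small,
$$-\sum_{k=j}^{j+n-1}\theta_k\pi_k\cos\phi_k\ge\frac\mu\omega\Big(c\frac{\mu^2}{R_j^2}-\frac CN\Big).\tag{20}$$

Using $h_k\mu_k=\theta_k$ and $\mathrm iA/\omega=1+O(N^{-2/5})$, we rewrite (17) as
$$\eta_{k+1}=M_k\eta_k-\theta_k\pi_k+\mathrm i\,\frac{\mu_k-\mu_{k+1}}\omega+O\big(\mu(\mu/\omega+N^{-2/5})\big).$$
Take the component in the direction of $M_k\eta_k$ and use (i). This gives
$$|\eta_{k+1}|\ge|\eta_k|-\theta_k\pi_k\cos\phi_k-C(\mu+N^{-1})|\eta_k|-\frac{\mu_k-\mu_{k+1}}\omega .$$
By (18), $|\eta_k|\le C|\eta_j|$. Summing over the block and using (20) proves (19).

**Claim 4.** *Suppose that $\mu_{k_*}\le\bar\mu$, $|\xi_{k_*}|\ge B$ and*
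$$\Gamma_2(\hat z_k,\hat s_k)=-J\omega\operatorname{Re}P\hat z_k\qquad(k\ge k_*).$$
*Then $\omega|z_k|\ge c\bar\mu^{1/3}N^{-2/3}$ for $k_*\le k\le N$.*

For $k\ge k_*$, define the nonincreasing barrier
$$B_k=K\omega^{-1}\bar\mu^{1/3}\max\{\mu_k,N^{-1}\}^{2/3}.$$
For large $N$,
$$K\max\{\mu_k/\omega,\ N^{-2/5},\ (N\omega)^{-1}\}\le B_k\le B.$$
It suffices to prove $|\xi_k|\ge cB_k$, because $|z_k-\xi_k|\le B_k/K$.

Suppose that $|\xi_k|<B_k$. Let $j_0>k_*$ be the first index of the maximal run ending at $k$ on which $|\xi_l|<B_l$. One step changes $\xi_l$ by at most $C\omega|\xi_l|+C\mu_l/\omega$, so $|\xi_{j_0}|\ge B_{j_0}/2$. On the run we have $|z_l|\le2B$, so (17) holds with $Z=z$.

Put $j_t=j_0+tn$ and $X_t=|\xi_{j_t}|$, for those $t$ with $j_t\le k$. By (18), $X_1\ge B_{j_0}/4$ if $X_1$ is defined. We prove by induction that $X_t\ge c_1B_{j_0}$, with $c_1\le1/4$ independent of $K$. While this bound holds, (18), (16) and $\hat z_l=(1-a)z_l$ imply (i)–(iii), provided $K\ge C/(c_1\chi_1)$. Thus (19) applies to the complete blocks with $t\ge1$.

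Call a block start $j$ *exceptional* if $\mu_j<1/N$ or $\delta s_j>K\mu_j$. At any other start, $R_j\le C\omega B_j$, and
$$\frac{\mu_j^2}{R_j^2}\ge\frac{c\mu_j^2}{\omega^2B_j^2}=\frac{c\,\omega B_j}{K^3\bar\mu}\ge cKB_j .$$
So the middle term of (19) is nonnegative there.

We next show that the sum of $\mu_j/\omega$ over exceptional starts is at most $C$. For starts with $\mu_j<1/N$, this holds because there are at most $N/n$ complete blocks.

The other kind of exceptional start occurs only in setting (II), since $s\equiv0$ in (I). There $s_{l+1}\le(1-c\delta)s_l+2\mu_l$. For $m\ge0$, consider the interval of indices on which $2^{-m-1}\bar\mu<\mu_l\le2^{-m}\bar\mu$. After its first $C(m+1)/\delta$ steps, we have $\delta s_l\le C\mu_l\le K\mu_l$. The interval therefore contains at most $C(m+1)\omega/\delta$ such starts. Their total contribution is at most $C\sum_m(m+1)2^{-m}\le C$.

Consequently, the multiplicative losses in (19) have product at least some $c>0$ that is independent of $c_1$. The additive losses telescope to at most $C\mu_{j_0}/\omega\le CB_{j_0}/K$. Hence
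$$X_{t+1}\ge cB_{j_0}-CB_{j_0}/K.$$
Choosing $c_1\le c/2$ and then $K$ large closes the induction. The last incomplete block is covered by (18).

**Claim 5.** *The setting and an admissible $\Gamma_2$ can be chosen so that $R_k\ge\delta/80$ either for all $k$, or up to an index $k_*$ satisfying the hypotheses of Claim 4.*

Define $T_1=0$ and $T_{k+1}=(1-\theta_k)T_k+h_k$. The set
$$\mathcal K=\{k:\ \delta T_j\le2\text{ for all }j\le k\}$$
does not depend on the operator.

*Case 1. Some $k_*\in\mathcal K$ has $\mu_{k_*}\le K^{-4}\delta/40$.*

Use setting (I) and $\Gamma_2=-J\omega\operatorname{Re}Pz$. Claim 1 gives
$$|z_{k+1}-1|\le(1-\theta_k)|z_k-1|+10\omega h_k.$$
So $|z_k-1|\le10\omega T_k\le1/2$ for $k\le k_*$. For these $k$ we get $R_k\ge\delta/80$. Also $|\xi_{k_*}|\ge1/2-K^{-4}\ge B$.

*Case 2. Every $k\in\mathcal K$ has $\mu_k>K^{-4}\delta/40$.*

Use setting (II). We first study the clock for an arbitrary admissible $\Gamma_2$ that vanishes on $s\ge3/4$. We have
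$$s_k-s_{k+1}=h_k\big(\zeta_k\delta(1-\delta)s_k-\mu_k(1-s_k)\big)\le3\delta.\tag{21}$$
As long as $s$ has remained at least $1/2$, induction gives $1-s_k\ge0.3\,\delta T_k$. Hence $k\in\mathcal K$ during this time, and
$$\mu_k>K^{-4}\delta/40.\tag{22}$$

At the step where $s$ first falls below $0.9$, (21) forces $\mu_k\le13\delta=\bar\mu$. At least $1/(40\delta)$ further steps are needed to reach $0.8$. From that time on, (15) gives
$$|z_k|\le4B+2e^{-c\Omega}+CB/K\le5B.$$
By (16) and Claim 2(c), from that time on we also have
$$R_k\le CK\delta,\qquad y_k\le C\delta/\chi_0.\tag{23}$$

At the step where $s$ first falls below $3/4+\chi_0$, both gates are closed. So $\zeta_k\le1+3\chi_0$, and (21) forces $\mu_k\le(3+C\chi_0)\delta$. This bound persists, since $\mu_k$ is nonincreasing.

Now suppose that
$$s_k\in I:=[\tfrac34-3\chi_0,\ \tfrac34-\chi_0].$$
By (23), gate 1 is open. If $\mu_k\ge\delta/2$, Claim 2(b) gives $\zeta_k\ge1+c\chi_1^3/K^2$. We take $\chi_0$ much smaller than $\chi_1^3/K^2$. Since $s_k/(1-s_k)\ge3-C\chi_0$, (21) then yields
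$$\chi_0\delta\le s_k-s_{k+1}\le3\delta\qquad(s_k\in I).\tag{24}$$
If $\mu_k<\delta/2$, then (24) follows directly from $\zeta_k\ge2/3$. Thus the clock crosses $I$ at a definite speed, however slowly the weights vary.

We now construct $\Gamma_2$. Begin with $\Gamma_2=0$. If $s_k>3/4-\chi_0$ for all $k$, then $R_k\ge\delta/2$ for all $k$, and we are done. Otherwise, let $k_1$ be the first index with $s_{k_1}\le3/4-\chi_0$. Let $Z$ solve (17) from $k_1$ onward, with $\eta_{k_1}=\mathrm iB$.

Take $\Gamma_2=J\omega\Phi(s)$, starting from $\Phi=0$. Treat $k=k_1,k_1+1,\dots$ in turn, as long as
$$|\xi_k|<2B\quad\text{and}\quad k\le k_1+\chi_0/(4\delta).$$
At stage $k$, redefine $\Phi$ on $s<\hat s_{k-1}$ as follows: set $\Phi(\hat s_k)=-\operatorname{Re}Z_k$, interpolate affinely on $[\hat s_k,\hat s_{k-1}]$, and extend by a constant to the left. For $k=k_1$ this changes nothing.

This construction is consistent. By (24), $s_k$ decreases during these stages and stays above $3/4-2\chi_0$. So no change affects a point at which $F$ was evaluated in an earlier step. Also, $Z_k-z_k$ is multiplied by $M_k$ at each step, so
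$$|\eta_k|\le|\xi_k|+3B\le5B,\qquad|Z_k-Z_{k-1}|\le CK\delta.\tag{25}$$
By (24) and (25), $|\Phi|\le1$ and $\Phi$ is $CK/\chi_0$-Lipschitz. For large $\Lambda$, every intermediate gate is therefore admissible, and (24) remains available at the next stage.

Suppose that $|\xi_k|<2B$ throughout the allowed range. This range contains at least $c\chi_0\Omega$ blocks of length $n$. Apply (18) to the first block and (19) to the others. Condition (iii) holds exactly, and (ii) holds because $R_k\ge\delta/2$. Condition (i) holds by (18) and (25) whenever $|\eta_j|\ge B/2$ at the start of the block.

By (22), (23) and (25), the middle term of (19) is at least
$$\frac{cK^{-4}}\Omega\Big(cK^{-10}-\frac{CK}\Omega\Big)\ge\frac{cK^{-14}}\Omega .$$
All losses together are at most $CB/K+CB/(\delta N)\le B/2$. By induction, $|\eta_j|\ge B/2$ at every block start, and the final amplitude is at least $c\chi_0K^{-14}$. For large $\Omega$, this exceeds $5B=65K/\Omega$, which contradicts (25).

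Hence the construction stops at an index $k_2\le k_1+\chi_0/(4\delta)$ with $|\xi_{k_2}|\ge2B$. Let $\varphi$ equal $0$ for $s\ge\hat s_{k_2}$ and $1$ for $s\le\hat s_{k_2}-\chi_0/(2\Omega)$, and let it be affine in between. The final gate is
$$\Gamma_2(z,s)=J\omega\big[(1-\varphi(s))\Phi(s)-\varphi(s)\operatorname{Re}Pz\big].$$
Its Lipschitz constant is at most $CJ\omega(K+\Omega)/\chi_0$, so it is admissible for large $\Lambda$. It leaves $u_1,\dots,u_{k_2}$ unchanged.

Put $k_*=k_2+n$. By (24),
$$\tfrac34-\tfrac52\chi_0\le s_{k_*}\le s_{k_2}-\chi_0/\Omega .$$
The clock decreases inside $I$, and below $I$ it increases by at most $2\bar\mu<\chi_0/2$ in one step. So it never again exceeds $s_{k_*}$. Thus $\varphi(\hat s_k)=1$ for all $k\ge k_*$.

Finally, for $k\ge k_2$, the quantity $\min\{|z_k|,2B\}$ decreases by at most $C\bar\mu$ per step. This follows from (17) when $|z_k|\le3B$, and from $|z_{k+1}-z_k|\le C\omega\le B$ otherwise. Therefore $|\xi_{k_*}|\ge2B-CB/K\ge B$. Since $R_k\ge\delta s_k\ge\delta/2$ for $k\le k_*$, Claim 5 is proved.

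The numbers $\delta$ and $\bar\mu$ are bounded below by multiples of $N^{-1/2}$ that do not depend on $N$ or on the weights. Claims 4 and 5 thus give $\|F(u_k)\|\ge c'N^{-5/6}$ for all $k\le N$, where $c'>0$ depends only on $h$ and $\chi_2$. Since $\|F(x_k)\|\ge\frac34\|F(u_k)\|$, the theorem follows. □

**Remark 1.** Theorem 1 covers the usual choice $\theta_k=1/(k+1)$ and $\varepsilon_k=1/(k+1)^2$ in Algorithm 1, with $\lambda\tau=1$ and any $\gamma L\le\sigma$. Since $\rho_k\equiv0$ and $g\equiv0$ are allowed there, Theorem 2 shows that its exponent is sharp for every parameter set that it covers. Since $S=H$ is a special case of (1), Theorem 2 also limits any uniform residual rate under the hypotheses of [7]. We do not claim the upper bound for $S\ne H$, or the lower bound for nonmonotone weights or for a prescribed nonzero inertia.
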